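# FINITE PREDICTOR COEFFICIENTS FROM THE GRAM MATRIX OF THE INNOVATIONS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Inoue–Kasahara representation of finite predictor coefficients by MA and AR coefficients. The representation is read off from one geometric series, which inverts the Gram matrix of the innovations outside the observation window. The proof needs only square summable AR coefficients. When they are summable, it also shows that the series converges absolutely for every sample size. Short proofs of the two applications to long memory follow.

**1. Introduction.** Suppose that $\{X_k:k\in\mathbf Z\}$ is a real, centered, weakly stationary process, and let $H$ be its closed real linear span, with inner product $(Y,Z)=E[YZ]$. Fix $n\in\mathbf N$. Write $H_{[-n,-1]}$ for the span of $X_{-n},\dots,X_{-1}$ and $P_{[-n,-1]}$ for the orthogonal projection onto it. The finite predictor coefficients are defined by

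$$P_{[-n,-1]}X_m=\sum_{j=1}^n\phi^m_{n,j}X_{-j},\qquad m\ge0,\tag{1.1}$$

and we abbreviate $\phi^0_{n,j}$ to $\phi_{n,j}$.

The process is assumed throughout to be purely nondeterministic. Its spectral density is then $|h(e^{i\lambda})|^2/(2\pi)$, where $h$ is an outer function in the Hardy class $H^2$ with real Taylor coefficients and $h(0)>0$ (see Chapter II in [15]). The MA coefficients $c_k$ and the AR coefficients $a_k$ are given by

$$h(z)=\sum_{k=0}^\infty c_kz^k,\qquad -\frac1{h(z)}=\sum_{k=0}^\infty a_kz^k,\qquad |z|<1,\tag{1.2}$$

with $c_k=a_k=0$ for $k<0$. From them we form numbers $\beta_i$, a Hankel matrix $\Gamma$, and vectors $x_m,y_j$:

$$\beta_i:=\sum_{v=0}^\infty c_va_{v+i},\quad \Gamma:=(\beta_{n+1+u+v})_{u,v\ge0},\quad x_m:=(c_{m-u})_{u\ge0},\quad y_j:=(a_{j+u})_{u\ge0}.\tag{1.3}$$

With $\langle\cdot,\cdot\rangle$ denoting the inner product of $\ell^2$, the main result of Inoue and Kasahara [9] reads

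$$\phi^m_{n,j}=\langle x_m,y_j\rangle+\langle\Gamma x_m,y_{n+1-j}\rangle+\langle\Gamma^2x_m,y_j\rangle+\langle\Gamma^3x_m,y_{n+1-j}\rangle+\cdots.\tag{1.4}$$

Their Theorem 2.5 assumes $\sum|a_k|<\infty$ and describes the terms by a recursion. Their Theorems 2.8 and 2.9 write the terms as absolutely convergent series in the $c_k$ and $a_k$, under a short memory or a long memory condition.

The proof in [9] follows the method of Inoue [7]. It starts from two theorems: that the finite past is the intersection of an infinite past and an infinite future, and von Neumann's theorem on alternating projections. Three inductions follow. The first passes from convergence of vectors to convergence of coefficients, the second computes the iterates from Wiener's prediction formulas, and the third rearranges the result into Hankel form.

The simplest proof known to us is that of Inoue, Kasahara and Pourahmadi [11], who treat one-step prediction of minimal multivariate processes. They compute with the forward and backward innovations and with the dual process of Masani [13]. Their proof still rests on the two theorems above, from which they derive projection identities whose terms are evaluated by induction. Inoue [8] applies that method to inverses of Toeplitz matrices; see also [4] for a recent account. Neumann series in Hankel operators occur as well in the work originating with Seghier [16]; see [10], and Lemma 1 in [14].

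We borrow the innovations and the dual process from [11], but treat both ends of the window at once. The prediction error is the projection of $X_m$ onto the span of the innovations outside the window. The Gram matrix of these innovations is $I-G$, where

$$G:=\begin{pmatrix}0&\Gamma\\ \Gamma&0\end{pmatrix},\tag{1.5}$$

and (1.4) is the least squares formula with $(I-G)^{-1}$ replaced by $I+G+G^2+\cdots$. There are no iterated predictors to compute, since the powers of $G$ are evident. Although $I-G$ need not be invertible, the partial sums telescope, and convergence reduces to identifying two eigenspaces. Beyond the spectral representation and elementary Hilbert space theory, the proof of (1.4) uses only Parseval's identity and the uniqueness of Fourier coefficients.

Section 2 contains the representation. The whole proof of (1.4) consists of Lemma 2.1 and Theorem 2.2, and the rest of that section supplies the recursion and the absolute convergence. In Sections 3 and 4 we derive the two applications made in [9].

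**2. Representation of the finite predictor coefficients.** In this section we assume

$$\sum_{k=0}^\infty a_k^2<\infty.\tag{2.1}$$

This is the minimality condition used in [11], and it is weaker than the hypotheses of the representation theorems in [9].

Let $\sigma$ be normalized Lebesgue measure on the unit circle. The spectral representation $X_{-j}\mapsto z^j$ identifies $H$ with the real space of all $f\in L^2(|h|^2d\sigma)$ such that $f(\bar z)=\overline{f(z)}$. By (2.1), both series in (1.2) converge in $L^2(\sigma)$ on the circle. In particular, every $f=(fh)\cdot(1/h)$ in $H$ is $\sigma$-integrable.

2.1. *A geometric series for the prediction error.* The forward innovations, the backward innovations and the dual process are the following elements of $H$:

$$\xi_u:=z^{-u}/h,\qquad \eta_u:=z^{n+1+u}/\bar h,\qquad X'_{-j}:=z^j/|h|^2,\qquad u,j\in\mathbf Z.$$

Each of the families $\{\xi_u\}$ and $\{\eta_u\}$ is orthonormal, and $(f,X'_{-j})=\int fz^{-j}d\sigma$ is the $j$th Fourier coefficient of $f$. Multiplication by $z^j/h$ or $z^j/\bar h$ maps $L^2(\sigma)$ isometrically into $L^2(|h|^2d\sigma)$. Applying these maps to the series (1.2) and their conjugates, we get, for all $j\in\mathbf Z$,

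$$X_{-j}=\sum_{u\in\mathbf Z}c_{-j-u}\,\xi_u=\sum_{u\in\mathbf Z}c_{j-n-1-u}\,\eta_u,\tag{2.2}$$

$$-X'_{-j}=\sum_{u\in\mathbf Z}a_{j+u}\,\xi_u=\sum_{u\in\mathbf Z}a_{n+1-j+u}\,\eta_u.\tag{2.3}$$

Parseval's identity gives

$$(\xi_v,\eta_u)=\int z^{-(n+1+u+v)}\,\frac{\bar h}{h}\,d\sigma=-\beta_{n+1+u+v}.\tag{2.4}$$

These three identities appear in [11]; see also Section 3 in [8].

Define the bounded operator $S:H\to\ell^2\oplus\ell^2$ by

$$SY:=\big((Y,\xi_u)\big)_{u\ge0}\oplus\big((Y,\eta_u)\big)_{u\ge0}.$$

The matrix of $SS^*$ is the Gram matrix of the vectors $\xi_u,\eta_u$, $u\ge0$. Hence, by (2.4),

$$SS^*=I-G,\qquad S^*S=Q_1+Q_2,\tag{2.5}$$

where $Q_1$ and $Q_2$ are the orthogonal projections onto the closed spans of $\{\xi_u\}_{u\ge0}$ and $\{\eta_u\}_{u\ge0}$. In particular, the symmetric matrix $\Gamma$ is bounded on $\ell^2$. From (2.2) we also see that

$$Q_1X_{-j}=0\quad(j\ge1),\qquad Q_2X_{-j}=0\quad(j\le n).\tag{2.6}$$

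LEMMA 2.1. *Under* (2.1), *every $Y\in H$ satisfies*

$$Y-P_{[-n,-1]}Y=\lim_{K\to\infty}\sum_{k=0}^{K-1}S^*G^kSY.\tag{2.7}$$

PROOF. Put $D:=I-S^*S=I-Q_1-Q_2$. This operator is self-adjoint with $-I\le D\le I$, so it is a contraction. By (2.5) we have $GS=SD$, whence

$$\sum_{k=0}^{K-1}S^*G^kS=\sum_{k=0}^{K-1}(I-D)D^k=I-D^K.$$

We must therefore show that $D^KY\to P_{[-n,-1]}Y$. We first find the eigenvectors for $\pm1$, using $(DZ,Z)=\|Z\|^2-\|Q_1Z\|^2-\|Q_2Z\|^2$.

If $DZ=-Z$, then $Z=Q_1Z=Q_2Z$. By (2.6), $Z$ is orthogonal to every $X_k$, so $Z=0$.

If $DZ=Z$, then $Q_1Z=Q_2Z=0$. By (2.3), $X'_{-j}$ lies in the range of $Q_1$ for $j\le0$, and in that of $Q_2$ for $j\ge n+1$. Thus the Fourier coefficients of the integrable function $Z$ vanish outside $\{1,\dots,n\}$, which means that $Z\in H_{[-n,-1]}$. Conversely, $D$ is the identity on $H_{[-n,-1]}$ by (2.6).

The numbers $s_k:=\|D^kY\|^2$ are nonincreasing, so

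$$\|D^{2k}Y-D^{2l}Y\|^2=s_{2k}-2s_{k+l}+s_{2l}\to0,\qquad k,l\to\infty.$$

The limit $Z$ of $D^{2k}Y$ satisfies $(I+D)(I-D)Z=0$. Since $I+D$ is injective, $DZ=Z$. Hence the whole sequence $D^KY$ converges to $Z$, and $Z\in H_{[-n,-1]}$. For $V\in H_{[-n,-1]}$ we have $(Z,V)=\lim_K(Y,D^KV)=(Y,V)$. Therefore $Z=P_{[-n,-1]}Y$. □

REMARK 1. Iterating $I-S^*S$ is Landweber's method [12]. The Cauchy sequence argument is the classical one for powers of a self-adjoint contraction, familiar from proofs of von Neumann's theorem. The paragraph on $DZ=Z$ does the work of the intersection theorem of [7].

2.2. *The formula in MA and AR coefficients.* For $k\ge1$ and $m,j\ge0$, set

$$b^m_k(n,j):=\langle\Gamma^{k-1}x_m,y_j\rangle=\sum_{v=0}^mc_{m-v}\sum_{u=0}^\infty a_{j+u}(\Gamma^{k-1})_{uv}.\tag{2.8}$$

The inner sum converges absolutely by the Cauchy–Schwarz inequality. For $1\le j\le n$, let $g^m_k(n,j)$ be $b^m_k(n,j)$ if $k$ is odd, and $b^m_k(n,n+1-j)$ if $k$ is even.

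THEOREM 2.2. *Under* (2.1), *for all $n\ge1$, $m\ge0$ and $1\le j\le n$,*

$$\phi^m_{n,j}=\lim_{K\to\infty}\sum_{k=1}^Kg^m_k(n,j).$$

PROOF. By (2.2) and (2.3), $SX_m=x_m\oplus0$ and $-SX'_{-j}=y_j\oplus y_{n+1-j}$. The $j$th Fourier coefficient of $X_m-P_{[-n,-1]}X_m$ is $-\phi^m_{n,j}$. Taking $Y=X_m$ in (2.7) and pairing with $-X'_{-j}$, we obtain

$$\phi^m_{n,j}=\lim_{K\to\infty}\sum_{k=0}^{K-1}\big\langle G^k(x_m\oplus0),\;y_j\oplus y_{n+1-j}\big\rangle.$$

Now $G^k(x_m\oplus0)$ is $\Gamma^kx_m\oplus0$ for even $k$, and $0\oplus\Gamma^kx_m$ for odd $k$. So the term with index $k$ is $g^m_{k+1}(n,j)$. □

The entries $(\Gamma^k)_{uv}$ and $(\Gamma^k)_{u0}$ are called $\delta_k(n+1,u,v)$ and $d_k(n+1,u)$ in [9]. Thus the case $m=0$ of Theorem 2.2 contains Theorem 2.9 of [9].

In that paper the $b^m_k(n,j)$ are defined by a recursion, under the condition

$$\sum_{k=0}^\infty|a_k|<\infty.\tag{2.9}$$

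The next proposition shows that the two definitions agree. Together with Theorem 2.2, it yields Theorems 2.5 and 2.8 of [9], the latter under (2.9) alone.

PROPOSITION 2.3. *Suppose that* (2.9) *holds, and put $b^m_j:=\sum_{v=0}^mc_{m-v}a_{j+v}$. Then*

$$b^m_1(n,j)=b^m_j,\qquad b^m_{k+1}(n,j)=\sum_{l=0}^\infty b^m_{n+1+l}\,b^l_k(n,j)\quad(k\ge1),$$

*and the last series is absolutely convergent.*

PROOF. The first equality is (2.8) with $k=1$. For the second, we claim that

$$\Gamma x_m=\sum_{l=0}^\infty b^m_{n+1+l}\,x_l.$$

The series converges absolutely in $\ell^2$, because $\sum_l|b^m_l|<\infty$ and $\|x_l\|^2\le\sum_vc_v^2$. Its $u$th coordinate is

$$\sum_{v=0}^mc_{m-v}\sum_{l=u}^\infty c_{l-u}a_{n+1+l+v}=\sum_{v=0}^mc_{m-v}\beta_{n+1+u+v},$$

which proves the claim. Now apply the bounded functional $x\mapsto\langle\Gamma^{k-1}x,y_j\rangle$. □

2.3. *Absolute convergence.* The short memory and long memory conditions of [9] are as follows. Each implies (2.9).

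(A1) Both $\sum|a_k|$ and $\sum|c_k|$ are finite.

(A2) For some $d\in(0,1/2)$ and some slowly varying function $L$, as $k\to\infty$,

$$c_k\sim k^{d-1}L(k),\qquad a_k\sim\kappa\,k^{-1-d}/L(k),\qquad\text{where }\kappa:=d\sin(\pi d)/\pi.$$

Under either condition, each term (2.8) remains absolutely convergent when it is multiplied out completely in the $c_k$ and $a_k$. This supplement is independent of Theorem 2.2. We include a proof, which follows the idea of Lemma 2.7 in [9].

Two classical tools are needed here and in the applications. One is Hilbert's inequality: the matrix $(1/(1+u+v))_{u,v\ge0}$ has norm $\pi$ on $\ell^2$ (Chapter IX in [5]). The other is the basic theory of regular variation (Theorems 1.2.1 and 1.5.3 and Propositions 1.5.8 and 1.5.10 in [2]). If $L$ is slowly varying, then $L(tx)/L(x)\to1$ as $x\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$. If moreover $p_i\sim i^\rho L(i)$, then

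$$\sup_{v\ge i}p_v\sim p_i\ \ (\rho<0),\qquad\sum_{v\le i}p_v\sim\frac{ip_i}{\rho+1}\ \ (\rho>-1),\qquad\sum_{v\ge i}p_v\sim\frac{ip_i}{|\rho+1|}\ \ (\rho<-1).\tag{2.10}$$

Let $B_i:=\sum_{v\ge0}|c_va_{v+i}|$, which is finite by (2.1). The following estimate is known (see (3.5) in [9]).

LEMMA 2.4. *Under* (A2), *both $i\beta_i$ and $iB_i$ tend to $\sin(\pi d)/\pi$ as $i\to\infty$.*

PROOF. Fix $\varepsilon\in(0,1)$. The terms $c_va_{v+i}$ with $\varepsilon i<v\le i/\varepsilon$ are positive for large $i$. By uniform convergence and Riemann sums, $i$ times their sum tends to

$$\kappa\int_\varepsilon^{1/\varepsilon}t^{d-1}(1+t)^{-1-d}\,dt=\frac\kappa d\Big[\Big(\frac t{1+t}\Big)^d\Big]_\varepsilon^{1/\varepsilon}.$$

By (2.10), the absolute values of the other terms add up to at most

$$\sup_{l\ge i}|a_l|\sum_{v\le\varepsilon i}|c_v|+\sum_{v>i/\varepsilon}|c_v|\sup_{l\ge v}|a_l|\ \sim\ \frac\kappa i\Big(\frac{\varepsilon^d}d+\varepsilon\Big).$$

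Letting $\varepsilon\downarrow0$ completes the proof. □

PROPOSITION 2.5. *Under* (A1) *or* (A2), *the multiple series in MA and AR coefficients obtained by substituting* (1.3) *into* (2.8) *is absolutely convergent.*

PROOF. Replacing each coefficient by its modulus leaves $x_m$ and $y_j$ in $\ell^2$, and turns $\Gamma$ into $(B_{n+1+u+v})_{u,v\ge0}$. It suffices to show that this matrix is bounded on $\ell^2$. Under (A1) this holds because its row and column sums are at most $\sum|c_k|\sum|a_k|$. Under (A2) its entries are $O(1/(1+u+v))$ by Lemma 2.4, and Hilbert's inequality applies. □

Absolute convergence of the sum over $k$ is obtained in [9] for large $n$, under (A1) or (A2). Lemma 2.1 gives the following stronger statement, which we have not seen elsewhere.

THEOREM 2.6. *Under* (2.9), *$\sum_{k\ge1}|g^m_k(n,j)|<\infty$ for all $n\ge1$, $m\ge0$ and $1\le j\le n$.*

PROOF. If $SY=x\oplus0$, then pairing (2.7) with $Y$ gives

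$$\sum_{l=0}^\infty\|\Gamma^lx\|^2=\|Y-P_{[-n,-1]}Y\|^2<\infty.\tag{2.11}$$

This applies to $x=x_m$, with $Y=X_m$. It also applies to $x=y_j$. Indeed, by (2.9) the Fourier coefficients $r_i=r_{-i}$ of $1/|h|^2$ are absolutely summable, and $X'_{-j}=\sum_{i\in\mathbf Z}r_{i+j}X_i$. For $Y:=-\sum_{i\ge0}r_{i+j}X_i$, (2.6) shows that $Q_1Y=-Q_1X'_{-j}$ and $Q_2Y=0$. Hence $SY=y_j\oplus0$.

Finally, for each $j$,

$$|\langle\Gamma^kx_m,y_j\rangle|\le\|\Gamma^{\lfloor k/2\rfloor}x_m\|\,\|\Gamma^{\lceil k/2\rceil}y_j\|,$$

and this is summable in $k$ by (2.11) and the Cauchy–Schwarz inequality. □

**3. The rate of convergence under long memory.** From now on (A2) is in force, and $n$ varies. Write $\phi_j:=c_0a_j$ for the infinite predictor coefficients, and put

$$T_j:=\sum_{i\ge j}|\phi_i|,\qquad t_k(n,u):=(\Gamma^k)_{u0}.$$

Fix $\theta$ with $\sin(\pi d)<\theta<1$. By Lemma 2.4, there is $N\ge1$ such that $0<\beta_i\le\theta/(\pi i)$ for $i>N$. The next estimate takes the place of the multiple integrals used in [9].

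LEMMA 3.1. *For $n\ge N$, $k\ge1$ and $u\ge0$, we have $0<t_k(n,u)\le\theta^k/n$.*

PROOF. Positivity and the case $k=1$ are immediate. Hilbert's inequality gives $\|\Gamma\|\le\theta$. The standard basis vectors $e_u$ satisfy $\|\Gamma e_u\|^2\le\theta^2\sum_{i>n}i^{-2}\le\theta^2/n$. So for $k\ge2$,

$$t_k(n,u)=\langle\Gamma^{k-2}\Gamma e_0,\Gamma e_u\rangle\le\theta^k/n.\qquad\square$$

For $n\ge N$ and $1\le j\le n$, Theorem 2.2 can now be written as

$$\phi_{n,j}-\phi_j=\sum_{k=1}^\infty\sum_{u=0}^\infty\phi_{j+u}\,t_{2k}(n,u)+\sum_{k=1}^\infty\sum_{u=0}^\infty\phi_{n+1-j+u}\,t_{2k-1}(n,u).\tag{3.1}$$

The following result is Theorem 3.3 of [9]. We find the constant by comparison with the fractional ARIMA$(0,d,0)$ process, a device used for partial autocorrelations in [3].

THEOREM 3.2. *Under* (A2), *$n(\phi_{n,j}-\phi_j)\to d^2\sum_{u\ge j}\phi_u$ as $n\to\infty$, for each $j\ge1$.*

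PROOF. Let $\tau_k(n)$ be the value that $t_k(n,0)$ takes when every $\beta_i$ is replaced by $\sin(\pi d)/(\pi i)$. It obeys the bound of Lemma 3.1, by the same proof.

Fix $k$ and $u$. Then $t_k(n,u)$ is a sum of products of $k$ positive factors $\beta_i$ with $i>n$. By Lemma 2.4, the ratio of each factor to its counterpart in $\tau_k(n)$ tends to $1$, uniformly in the summation indices. Hence $t_k(n,u)/\tau_k(n)\to1$, and so $n\{t_k(n,u)-\tau_k(n)\}\to0$.

Multiply (3.1) by $n$. The second double sum is then at most $T_{n+1-j}/(1-\theta)$ in modulus, and this tends to $0$. In the first we use dominated convergence, with majorant $|\phi_{j+u}|\theta^{2k}$. We obtain

$$n(\phi_{n,j}-\phi_j)=\omega_n\sum_{u\ge j}\phi_u+o(1),\qquad\omega_n:=n\sum_{k\ge1}\tau_{2k}(n),\tag{3.2}$$

where $\omega_n$ depends on the process only through $d$.

The process with $h(z)=(1-z)^{-d}$ satisfies (A2) with constant $L$. It has $\phi_1=d$ and $\sum_{u\ge1}\phi_u=1$, and Hosking [6] showed that $\phi_{n,1}=nd/(n-d)$. For this process and $j=1$, (3.2) becomes $nd^2/(n-d)=\omega_n+o(1)$. Thus $\omega_n\to d^2$, and the theorem follows from (3.2). □

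**4. Baxter's inequality under long memory.** The last result is Theorem 4.1 of [9], which extends an inequality of Baxter [1] for short memory processes.

THEOREM 4.1. *Under* (A2), *some finite constant $M$ satisfies*

$$\sum_{j=1}^n|\phi_{n,j}-\phi_j|\le M\sum_{k=n+1}^\infty|\phi_k|\qquad\text{for all }n\ge1.$$

PROOF. For $n\ge N$, (3.1) and Lemma 3.1 give

$$\sum_{j=1}^n|\phi_{n,j}-\phi_j|\le\sum_{j=1}^n\frac{T_j+T_{n+1-j}}{(1-\theta)n}=\frac2{(1-\theta)n}\sum_{j=1}^nT_j.$$

By (2.10), $T_n\sim n\phi_n/d$, which is regularly varying with index $-d$. A second application of (2.10) gives $n^{-1}\sum_{j\le n}T_j\sim T_{n+1}/(1-d)$. This proves the inequality for large $n$. Since $T_{n+1}>0$ for every $n$, enlarging $M$ covers the finitely many remaining values. □
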